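# The Worst-Case Loss of Data Processing Bounds for Scalar Wyner–Ziv Codes under Hamming Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

Reani and Merhav bounded the distortion of fixed-rate scalar codes with decoder side information by means of the Ziv–Zakai data processing inequality, which depends on a convex function $Q$. We ask how far the best of these bounds can fall below the optimum distortion, when $Q$ is tuned to the channel and the generalized capacity is evaluated exactly. We treat finite sources, Hamming distortion, and side information on arbitrary finite alphabets.

For every source, we give a formula for the worst-case ratio over channels and rates. Up to universal constants, this ratio is the number of octaves occupied by the source probabilities. Over sources with $p_{\max}/p_{\min}\le r$, its supremum is $3/2$ for $r=1$ and $\frac12\log_2(4er)$ for $r\ge2$, with an explicit formula in between. At fixed distortion and rate, the ordinary logarithm is asymptotically minimax optimal over sources with at most $K$ letters, even among measures built from $K^{o(1)}$ independent replicas of the source.

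## 1 Introduction

In the Wyner–Ziv (WZ) problem [1], a source is compressed for a decoder that holds correlated side information. For scalar codes, the WZ rate-distortion function is generally not attainable. Reani and Merhav [2] obtained sharper converse bounds from the data processing theorem (DPT) of Ziv and Zakai [3], in which a convex function $Q$ takes the place of $-\log t$. Similar bounds for joint source-channel coding appear in [4]. Multivariate information measures were introduced in [5], and measures based on replicas of the source were studied in [6].

The examples in [2] use uniform sources, Hamming distortion and $Q(t)=t^{1-\alpha}$. In the first example, a gap to the optimum remains even when the generalized capacity is computed exactly. This raises a question about the method itself: *how much of the gap can a better choice of $Q$ remove?*

The closest earlier work relates generalized entropies to the probability of error. Sharp relations are known for the Shannon entropy [7], [8] and for $f$-entropies [9], and power entropies are compared in [10]. For uniform sources, the Cover–Hart inequality [11] shows that $Q(t)=1/t$ loses at most a factor of 2. Fano-type bounds for general $f$-divergences are given in [12]–[14]. The meta-converse [15] is exact for a fixed code if one uses a uniform auxiliary prior and optimizes the auxiliary output distribution [16]. The measures of [2], [3] allow neither choice, since their reference measure is the product of the true marginals. To our knowledge, the worst-case loss of this whole family has not been determined.

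In this paper, we determine it under Hamming distortion, allowing any finite side-information alphabet. Suppose the source has $K$ letters and the encoder has $M<K$ labels.

* For a uniform source, the loss is exactly $3/2-1/(K-M+1)$.
* For a general source, the loss over all rates is the value of a finite linear program. We evaluate it up to constants for every source, and find its exact supremum for every dynamic range $p_{\max}/p_{\min}$.
* At fixed $M$ and fixed optimum distortion, there are sources and channels for which every $Q$ gives a bound of order $1/\log K$. The logarithm always attains this order with the same leading constant, and $K^{o(1)}$ independent replicas do not improve that constant.

The proofs use DeGroot's uncertainty functions [17], the decomposition into flat distributions that underlies [7], [8], and a separation argument in the manner of Blackwell [18].

Section 2 sets up the problem. Subsection 2.1 treats a given source, and Subsection 2.2 treats replicas and large alphabets. Section 3 gives examples, and Section 4 lists open questions. The remaining proofs are in the appendices.

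## 2 Problem Formulation and Results

We write $\log$ for the logarithm to base 2, $\ln$ for the natural logarithm, and $a_+=\max\{a,0\}$. The uniform distribution on a set $S$ is denoted by $u_S$ and is called *flat*.

The source $X$ takes values in $\mathcal X=\{1,\dots,K\}$ with probabilities $p_x>0$. The side information $Y$ is produced from $X$ by a channel with a finite output alphabet. Unlike [2], we do not require this alphabet to be $\mathcal X$. An encoder is a map $f:\mathcal X\to\{1,\dots,M\}$, where $1\le M<K$, and we put $n=K-M+1$. The optimum distortion is
$$D^*=\min_{f,g}\Pr\{g(f(X),Y)\ne X\}.$$

An *observation* is any finite-valued variable $W$ jointly distributed with $X$. Its posterior is the random vector $\pi$ with $\pi_x=\Pr\{X=x\mid W\}$. Every finitely supported law on probability vectors with mean $p$ is the law of the posterior of some observation. With $\varepsilon(\pi)=1-\max_x\pi_x$, the least probability of error in guessing $X$ from $W$ is $\mathbb E\,\varepsilon(\pi)$. We call this the *error* of $W$.

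Throughout, $Q$ is a convex function on $(0,\infty)$ with $Q(t)/t\to0$ as $t\to\infty$. Such functions are non-increasing and form a convex cone. The generalized mutual information is
$$I^Q(X;W)=\mathbb E\sum_x\pi_xQ(p_x/\pi_x),$$
where terms with $\pi_x=0$ vanish. The generalized capacity and the distortion bound of [2] are
$$C^Q=\max_f I^Q(X;Y,f(X)),\qquad D_Q=\min\{\Pr\{\hat X\ne X\}: I^Q(X;\hat X)\le C^Q\}.$$
The DPT gives $D_Q\le D^*$. Applied to the best guess of $X$ from an observation $W'$, it also gives the following rule:
$$I^Q(X;W')\le C^Q\quad\Longrightarrow\quad D_Q\le\text{the error of }W'. \tag{1}$$

We define the *loss* of the method by
$$\kappa(p,M)=\sup\frac{D^*}{\sup_Q D_Q},\qquad \kappa(p)=\max_{1\le M<K}\kappa(p,M),$$
where the outer supremum is over channels with $D^*>0$. Thus $Q$ may depend on the source, the channel and the rate.

### 2.1 The loss for a given source

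Since $\mathbb E\pi=p$, we have
$$I^Q(X;X)-I^Q(X;W)=\mathbb E\,U_Q(\pi),\qquad U_Q(\pi)=\sum_x\pi_x\,[Q(p_x)-Q(p_x/\pi_x)]. \tag{2}$$
The function $U_Q$ is concave in $\pi$, linear in $Q$, and zero at point masses. For $G\subseteq\mathcal X$ with $|G|\ge2$, define
$$A_G(Q)=\min_{S\subseteq G,\ |S|\ge2}\ \frac1{|S|-1}\sum_{x\in S}\big[Q(p_x)-Q(|S|p_x)\big],$$
$$B(Q)=\max_{x\ne x'}\big[Q(p_{x'})-Q(\infty)-p_xQ'(p_x)\big].$$
Here $Q'$ is the right derivative, and $B(Q)$ may be infinite. The expression minimized in $A_G$ equals $U_Q(u_S)/\varepsilon(u_S)$.

**Lemma 1.** *If $\pi$ is supported in $G$, then $U_Q(\pi)\ge A_G(Q)\varepsilon(\pi)$. If $B(Q)<\infty$, then $U_Q(\pi)\le B(Q)\varepsilon(\pi)$ for every $\pi$.*

The next lemma lets us prescribe the posteriors seen by the decoder of an optimal code.

**Lemma 2.** *Let $|G|=n$. Assign weights $w_S\ge0$, with sufficiently small sum, to the sets $S\subseteq G$ with $|S|\ge2$. There are a channel and an optimal encoder $f$ for which the posterior of $(Y,f(X))$ equals $u_S$ with probability $w_S$ and is a point mass otherwise.*

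Both lemmas are proved in Appendix A. Below, a ratio with zero denominator is infinite.

**Theorem 1.** *For every source and every $1\le M<K$,*
$$\max_{|G|=n}\ \inf_Q\frac{B(Q)}{A_G(Q)}\ \le\ \kappa(p,M)\ \le\ \inf_Q\ \max_{|G|=n}\frac{B(Q)}{A_G(Q)}. \tag{3}$$
*Consequently,*
$$\kappa(p)=\inf_Q\frac{B(Q)}{A_{\mathcal X}(Q)}. \tag{4}$$

*Proof.* We begin with the upper bound. Splitting a cell of an encoder cannot decrease $I^Q$. Hence some encoder that attains $C^Q$ uses all $M$ labels, and its cells have at most $n$ letters. If $B(Q)<\infty$ and $I^Q(X;\hat X)\le C^Q$, then (2) and Lemma 1 give
$$B(Q)\Pr\{\hat X\ne X\}\ \ge\ I^Q(X;X)-C^Q\ \ge\ D^*\min_{|G|=n}A_G(Q). \tag{5}$$
This proves the upper bound.

For the lower bound, fix $G$ with $|G|=n$ and let $\kappa_0=\inf_Q B(Q)/A_G(Q)$. Lemma 1 gives $\kappa_0\ge1$, and $Q(t)=1/t$ shows that $\kappa_0<\infty$. We construct one channel on which every $Q$ loses at least $\kappa_0$.

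Call the numbers $jp_x$, for $1\le j\le K$ and $x\in\mathcal X$, *knots*. Choose $\delta\in(0,1/2)$ so small that $p_{\min}/\delta$ exceeds every knot and no knot lies in any interval $(p_x,p_x/(1-\delta))$. Let $\Sigma$ be the finite set of distributions $\sigma$ with mass $1-\delta$ on one letter $x$ and mass $\delta$ on another letter $x'$.

Given $Q$, let $\tilde Q$ be its linear interpolant at the knots, continued linearly to the left and as a constant to the right. This function belongs to our cone, and $A_G(\tilde Q)=A_G(Q)$. Convexity and monotonicity give
$$\frac{U_Q(\sigma)}{\varepsilon(\sigma)}
=p_x\frac{Q(p_x)-Q(p_x/(1-\delta))}{p_x/(1-\delta)-p_x}+Q(p_{x'})-Q(p_{x'}/\delta)
\ge-p_x\tilde Q'(p_x)+\tilde Q(p_{x'})-\tilde Q(\infty).$$
Therefore $\max_{\sigma\in\Sigma} U_Q(\sigma)/\varepsilon(\sigma)\ge B(\tilde Q)\ge\kappa_0A_G(Q)$.

Now consider the vectors
$$\left(\kappa_0\frac{U_Q(u_S)}{\varepsilon(u_S)}-\frac{U_Q(\sigma)}{\varepsilon(\sigma)}\right)_{S\subseteq G,\ |S|\ge2,\ \sigma\in\Sigma}.$$
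As $Q$ varies, they form a finite-dimensional convex cone. By the last inequality, this cone misses the open positive orthant. A separating hyperplane gives a probability distribution on the pairs $(S,\sigma)$ whose marginals $\lambda,\nu$ satisfy
$$\kappa_0\sum_S\lambda_S\frac{U_Q(u_S)}{\varepsilon(u_S)}\le\sum_\sigma\nu_\sigma\frac{U_Q(\sigma)}{\varepsilon(\sigma)}\qquad\text{for every }Q. \tag{6}$$

For small $\eta>0$, apply Lemma 2 with $w_S=\eta\lambda_S/\varepsilon(u_S)$. The resulting channel has $D^*=\eta$. Let $W'$ have posterior $\sigma$ with probability $\eta\nu_\sigma/(\kappa_0\varepsilon(\sigma))$, and a point mass otherwise. Its error is $\eta/\kappa_0$. By (2) and (6), $I^Q(X;W')\le I^Q(X;Y,f(X))$ for every $Q$. Rule (1) gives $\sup_QD_Q\le\eta/\kappa_0$, which proves (3).

For $M=1$, both sides of (3) equal the right side of (4). For larger $M$, the upper bound is no larger, because $A_G\ge A_{\mathcal X}$. ∎

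The proof shows that piecewise linear functions with knots $jp_x$ suffice in (4), so (4) reduces to a finite linear program. By (5), a single $Q$ serves all channels and rates. Tuning $Q$ to the channel therefore does not improve the worst case $\kappa(p)$.

To estimate the loss, let $N(p)$ be the largest number of letters whose probabilities differ pairwise by a factor of at least 2. This counts the octaves that the source occupies.

**Theorem 2.** *For every source and every $1\le M<K$,*
$$\tfrac12\min\{N(p),K-M+1\}\le\kappa(p,M)\le2N(p)+4.$$
*In particular, $N(p)/2\le\kappa(p)\le2N(p)+4$.*

*Proof.* Put $N'=\min\{N(p),n\}$. The lower bound is trivial if $N'=1$. Otherwise, choose $G$ to contain $N'$ letters whose intervals $(p_x,2p_x)$ are disjoint. The drops $Q(p_x)-Q(2p_x)$ for these letters sum to at most $Q(p_{\min})-Q(\infty)\le B(Q)$. The two smallest drops give $A_G(Q)\le2B(Q)/N'$, and (3) applies.

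For the upper bound, let $s_1=p_{\min}$, and let $s_{i+1}$ be the smallest source probability that is at least $2s_i$. This sequence has at most $N(p)$ terms. Take
$$Q(t)=\sum_i\Big(1-\frac t{4s_i}\Big)_+.$$
Then $Q\le N(p)$ and $-tQ'(t)\le1+\frac12+\frac14+\dots=2$, so $B(Q)\le N(p)+2$. For each $x$, some $i$ gives $\gamma=p_x/(4s_i)\in[\frac14,\frac12)$. Keeping only that term, we get for $j\ge2$
$$Q(p_x)-Q(jp_x)\ge\min\{(j-1)\gamma,\,1-\gamma\}\ge\tfrac12(1-1/j).$$
Thus $A_{\mathcal X}(Q)\ge\frac12$. ∎

If only the dynamic range of the source is specified, the answer is exact at every rate.

**Theorem 3.** *Fix $M\ge1$ and $r\ge1$. Over all finite sources with $K>M$ and $p_{\max}/p_{\min}\le r$,*
$$\sup_p\kappa(p,M)=\begin{cases}\dfrac32+\dfrac{r-1}{r\ln r+2-r},&1\le r\le2,\\[3mm] \dfrac12\log(4er),&r\ge2.\end{cases}$$
*For $r\ge2$, the truncated logarithm $Q(t)=[\log(4p_{\max}/t)]_+$ guarantees this ratio on every channel.*

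Appendix B contains the proof, together with an optimal function for $r<2$.

### 2.2 Replicas and large alphabets

We now allow the multivariate measures of [5], [6] with independent replicas. Let $X_1,\dots,X_k$ have law $p$ and be independent of each other and of $(X,W)$. For a continuous convex $\Phi:[0,\infty)^k\to\mathbb R$, define the measure of *order $k$*
$$I^\Phi(X;W)=\mathbb E\,\Phi(L_1,\dots,L_k),\qquad L_i=\frac{\pi_{X_i}}{p_{X_i}}=\frac{p(W|X_i)}{p(W)}.$$
Jensen's inequality gives the DPT for $I^\Phi$. We define $C^\Phi$, $D_\Phi$ and $\kappa_k(p,M)$ as before, and rule (1) remains valid.

Up to additive constants, the measures of order 1 are exactly the $I^Q$, through $\Phi(u)=uQ(1/u)$. The choice $\Phi=-(L_1\cdots L_k)^{1/k}$ corresponds to Gallager's function at $\rho=k-1$ [6]. Every measure of order $k$ is also a measure of each larger order.

**Theorem 4.** *Let $p$ be uniform, $1\le M<K$, and $n=K-M+1$. Then*
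$$\kappa(p,M)=\frac32-\frac1n.$$
*This ratio is guaranteed on every channel by $Q(t)=(1-\gamma Kt)_+$ with $\gamma=n/(3n-2)$. Moreover, for $1\le k<K$,*
$$\kappa_k(p,M)\ge\frac12+\Big(1-\frac1n\Big)\frac{K-k}{K-1}. \tag{7}$$

See Appendix C for the proof. A function with a single kink thus improves the Cover–Hart factor from 2 to $3/2$. When $K-M\to\infty$, measures with $o(K)$ replicas cannot lower this limiting constant.

The extremal channels used so far have small distortion. Our last result holds at every fixed distortion. Let $\varphi$ be the piecewise linear function on $[0,1)$ through the points $(1-1/j,\ln j)$, $j=1,2,\dots$. It interpolates $-\ln(1-D)$, so it is convex and increasing.

**Theorem 5.** *Fix $M\ge1$ and $D\in(0,1)$, and let $K\to\infty$.*

*(a) Uniformly over sources with at most $K$ letters and channels with $D^*\ge D$, the function $Q(t)=-\ln t$ gives*
$$D_Q\ge(1-o(1))\frac{\varphi(D)}{\ln K}.$$

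*(b) Let $k=k(K)$ satisfy $\ln k=o(\ln K)$. There are sources with at most $K$ letters and channels with $D^*=D$ for which*
$$\sup_{\Phi\text{ of order }k}D_\Phi\le(1+o(1))\frac{\varphi(D)}{\ln K}.$$

Part (a) follows from Fano's inequality and [7], [8]. The new statement is (b), which shows that Shannon's mutual information is asymptotically minimax optimal in this class. Both parts are proved in Appendix D.

## 3 Applications

### Example 1

Consider the first example of [2] with $M=2$. The source is uniform on four letters, $Y=X$ with probability $0.7$, and each other value of $Y$ has probability $0.1$. By [2], $D^*=0.2=22/110$. We show that
$$\sup_QD_Q=21/110,$$
so no choice of $Q$ closes the gap observed there.

Take $Q(t)=(1-4\gamma t)_+$ with $\gamma=5/11$. Then $B(Q)=1$ and $U_Q(\pi)=1-\gamma-\sum_x(\pi_x-\gamma)_+$. There are two types of encoder that use both labels.

* With cell sizes $(2,2)$, the posterior is $(\frac78,\frac18)$ with probability $0.8$ and $(\frac12,\frac12)$ with probability $0.2$. Thus $\mathbb EU_Q=0.1+0.2\gamma$.
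* With cell sizes $(3,1)$, it is $(\frac79,\frac19,\frac19)$ with probability $0.675$, flat on three letters with probability $0.075$, and a point mass otherwise. Thus $\mathbb EU_Q=0.15+0.075(1-\gamma)$.

Both values equal $21/110$, so the first inequality of (5) gives $D_Q\ge21/110$.

For the converse we use a binary test, as in [15]. Let the decoder output a list. The list is $\{Y\}$ if $Y$ lies in the received cell. Otherwise it is the whole cell when that cell has at most two letters, and is empty when it has three. The mean list size and the miss probability are $(1.2,\,0.1)$ for the first encoder and $(0.925,\,0.225)$ for the second.

Choose between the two encoders with probabilities $3/11$ and $8/11$, and reveal the choice to the decoder. The resulting observation has generalized information at most $C^Q$. Its mean list size is 1 and its miss probability is $d=21/110$. The event that $X$ lies in the list has probability $1-d$ under the joint law and $1/4$ under the product of the marginals. Jensen's inequality on this event and its complement gives, for every $Q$,
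$$C^Q\ge(1-d)\,Q\Big(\frac1{4(1-d)}\Big)+d\,Q\Big(\frac3{4d}\Big).$$
The right side is $I^Q(X;\hat X)$ for the symmetric test channel with error $d$. Hence $D_Q\le d$.

### Example 2

Let $X$ be a block of $b$ independent Bernoulli$(q)$ bits, treated as one letter, so that the distortion is the block error probability. The side-information channel may have memory. For $q=1/2$, Theorem 4 gives a loss below $3/2$ for all $b$ and all $M<2^b$. For $0<q\le1/3$, we have $N(p)=b+1$, and Theorem 2 gives
$$\frac{b+1}2\le\kappa(p,M)\le2b+6\qquad\text{for all }M\le2^b-b.$$
For these biased sources, the worst-case loss grows linearly with the block length.

## 4 Future Directions

The two sides of (3) agree for $M=1$ and for uniform sources. We do not have an exact formula for a general source at each separate rate. It would also be interesting to determine the loss when the side-information alphabet is restricted, or when the channel in Example 2 is memoryless. Finally, our guarantees assume the exact value of $C^Q$. They leave open how much more is lost when it is replaced by a computable estimate, such as the Hölder bound of [2].

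## Appendix A - Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Relabel the letters so that $\pi_1\ge\dots\ge\pi_K$, and put $\pi_{K+1}=0$. The numbers $\theta_j=j(\pi_j-\pi_{j+1})$ are nonnegative and sum to 1, and
$$\pi=\sum_j\theta_ju_{\{1,\dots,j\}},\qquad\varepsilon(\pi)=\sum_j\theta_j(1-1/j). \tag{A.1}$$
Only subsets of the support of $\pi$ receive positive weight. Concavity of $U_Q$ now gives the lower bound.

For the upper bound, convexity of $Q$ gives
$$\pi_1[Q(p_1)-Q(p_1/\pi_1)]\le-p_1Q'(p_1)(1-\pi_1).$$
Each term of $U_Q$ with $x\ne1$ is at most $\pi_x[Q(p_x)-Q(\infty)]$. Summing gives $U_Q(\pi)\le B(Q)(1-\pi_1)$. ∎

*Proof of Lemma 2.* Put $\eta=\sum_Sw_S\varepsilon(u_S)$. Let the posterior of $Y$ equal $u_S$ with probability $w_S$. For each pair of letters $P\not\subseteq G$, let it equal $u_P$ with probability $2\eta$. If the weights are small, the remaining probability can be assigned to point masses so that the mean is $p$.

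An encoder that gives the same label to both letters of a pair $P\not\subseteq G$ has error at least $\eta$. Any other encoder gives private labels to the $M-1$ letters outside $G$, and hence gives the remaining label to all of $G$. Such an encoder has the required posteriors. Its error is exactly $\eta$, so it is optimal. ∎

## Appendix B - Proof of Theorem 3

The quantities $A_G$ and $B$ do not change if all $p_x$ and the argument of $Q$ are rescaled together. We therefore use unnormalized probabilities in $[1,r]$, with $p_{\max}=r$ in the upper bounds.

**Upper bounds.** For each function below, we check that
$$Q(t)-Q(jt)\ge1-1/j\qquad(1\le t\le r,\ j\ge2). \tag{B.1}$$
This gives $A_{\mathcal X}(Q)\ge1$, so (5) bounds the loss by $B(Q)$.

For $r\ge2$, take $Q(t)=\frac12[\log(4r/t)]_+$. The left side of (B.1) is at least $\min\{1,\frac12\log j\}\ge1-1/j$. Also $B(Q)\le Q(1)+\frac12\log e=\frac12\log(4er)$.

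For $1\le r\le2$, put $\beta_0=1/[2(\ln r+2/r-1)]$, so that $\beta_0\ge1/2$. Take
$$Q(t)=\begin{cases}1+\beta_0\ln(r/t),&t\le r,\\ \big(1-\beta_0(t/r-1)\big)_+,&t\ge r.\end{cases}$$
The left side of (B.1) is the smaller of $Q(t)\ge1$ and $\beta_0[\ln(r/t)+jt/r-1]$. The latter is non-decreasing in $t\ge1$, so it is at least
$$\tfrac12+(j-2)\beta_0/r\ \ge\ j/4\ \ge\ 1-1/j.$$
Finally, $B(Q)\le1+\beta_0\ln r+\beta_0=\frac32+2\beta_0(1-1/r)$, which is the claimed value.

**Lower bounds.** Fix an integer $L\ge2$. We use probability levels $1=t_0\le\dots\le t_\ell\le r$, specified below, with $L+M$ letters at each level. Any $G$ of size $n$ contains at least $L$ letters from each level. Take any $Q$ with $A_G(Q)>0$ and $B(Q)<\infty$, and scale it so that $A_G(Q)=1$. Sets of two letters at one level, and of $L$ letters at the top level, give
$$Q(t_i)-Q(2t_i)\ge\tfrac12,\qquad Q(t_\ell)-Q(\infty)\ge1-\tfrac1L. \tag{B.2}$$
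With $\beta=\max_i[-t_iQ'(t_i)]$, it follows that
$$B(Q)\ge Q(1)-Q(t_\ell)+1-\tfrac1L+\beta. \tag{B.3}$$

For $r\le2$, take $\ell=L$ and $t_i=r^{i/L}$. Convexity gives
$$Q(1)-Q(r)\le\beta L(r^{1/L}-1),\qquad Q(r)-Q(2)\le\beta(2/r-1).$$
By (B.2), the two left sides sum to at least $1/2$. Hence $\beta\ge\beta_0-o(1)$ as $L\to\infty$, uniformly in $Q$, and $Q(1)-Q(r)\ge\frac12-\beta(2/r-1)$. Substituting into (B.3) gives
$$B(Q)\ge\tfrac32-\tfrac1L+2\beta(1-1/r)\ge\tfrac32+2\beta_0(1-1/r)-o(1).$$

For $r\ge2$, take $t_i=2^{i/L}$ and $\ell=\lfloor L\log r\rfloor\ge L$. Put $h=2^{1/L}-1\le1/L$. Each drop $Q(t_i)-Q(t_{i+1})$ is at most $\beta h$. By (B.2), any $L$ consecutive drops sum to at least $1/2$. Thus $\beta\ge1/(2Lh)$.

Write $\ell=mL-u$ with integers $m\ge1$ and $0\le u<L$. The $\ell$ drops can be covered by $m$ runs of length $L$, with $u$ drops counted twice. Hence $Q(1)-Q(t_\ell)\ge m/2-u\beta h$. Since $uh<1$, (B.3) gives
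$$B(Q)\ge1-\frac1L+\frac m2+\beta(1-uh)\ge1-\frac1L+\frac\ell{2L}+\frac1{2Lh}.$$
The right side tends to $\frac12\log(4er)$. In both cases, the lower bound in (3) completes the proof. ∎

## Appendix C - Proof of Theorem 4

The stated $Q$ has $B(Q)=(1-\gamma)+\gamma=1$. For a set $S$ of size $2\le j\le n$,
$$\frac{U_Q(u_S)}{\varepsilon(u_S)}=\frac j{j-1}\min\{(j-1)\gamma,1-\gamma\}\ge\min\Big\{2\gamma,\frac{n(1-\gamma)}{n-1}\Big\}=2\gamma.$$
By (5), the loss is at most $1/(2\gamma)=3/2-1/n$. The reverse inequality is (7) with $k=1$, so it remains to prove (7).

Take $d>0$ small, and put $\theta=d/(K-1)$ and $v=(K-k)\theta$. Apply Lemma 2 with weight $d$ on one pair in $G$ and weight $v$ on $G$ itself, adding the weights if $n=2$. Then
$$D^*=d/2+v(1-1/n).$$
It suffices to show that $D_\Phi\le d$ for every $\Phi$ of order $k$.

For a uniform source, the contribution of a posterior to $I^\Phi$ does not change when its coordinates are permuted. The optimal encoder therefore has the same information as the following observation $\bar W$. With probabilities $d$, $v$ and $1-d-v$, it reports a pair, an $n$-set or a singleton containing $X$. The other members are chosen uniformly, and the type of the report is revealed.

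Let $\hat X$ be the output of the symmetric test channel with error $d$. We claim that $I^\Phi(X;\hat X)\le I^\Phi(X;\bar W)$. Condition on the replicas, and let $S$ be a set of $k$ letters containing their values. Process $\bar W$ into $\Lambda\in S\cup\{0\}$ as follows.

* For a pair that meets $S$, output a uniformly chosen member of its intersection with $S$.
* For a singleton $\{x\}\subseteq S$, output each other letter of $S$ with probability $\theta/[2(1-d-v)]$, and output $x$ otherwise.
* In all other cases, output 0.

Then $\Pr\{\Lambda=i\mid X=x\}=\theta$ for all $i\in S$ and $x\ne i$. For $x\in S$, we have $\Pr\{\Lambda=0\mid X=x\}=v$, and hence $\Pr\{\Lambda=x\mid X=x\}=1-d$.

Thus $\Lambda$ has the conditional law of $\hat X$ with all outputs outside $S$ merged. This merging does not change the posterior coordinates in $S$, since each merged output gives all of them the value $\theta$. The conditional mean of $\Phi$ is therefore the same for $\hat X$ and for $\Lambda$. By Jensen's inequality, it is at most the conditional mean for $\bar W$. Averaging over the replicas proves the claim, and (1) gives $D_\Phi\le d$. ∎

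## Appendix D - Proof of Theorem 5

**Part (a).** For $Q=-\ln$, the function $U_Q$ is the Shannon entropy in nats. By (A.1), concavity of the entropy and convexity of $\varphi$, we have $U_Q(\pi)\ge\varphi(\varepsilon(\pi))$. Every encoder therefore satisfies $H(X|Y,f(X))\ge\varphi(D)$. Fano's inequality gives
$$h_b(D_Q)+D_Q\ln K\ge\varphi(D),$$
where $h_b$ is the binary entropy. Either $D_Q\ge\varphi(D)/\ln K$, or $h_b(D_Q)\le h_b(\varphi(D)/\ln K)=o(1)$ for large $K$. Both cases give (a).

**Part (b).** The idea is to spread $\ln p_X$ evenly over a range of length about $\ln K$. A bounded ambiguity then shifts the distribution of the information density by a constant. Erasing a mass of order $1/\ln K$ among the least probable letters has the same effect.

Increasing $k$ if necessary, we assume that $k\to\infty$ and $\ln k=o(\ln K)$. All statements below are for large $K$.

*Step 1: the source.* Put $K'=\lfloor K/(2M)\rfloor$. There are two kinds of letters.

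* The *regular* letters are the pairs $(i,z)$ with $k^2<i\le K'$ and $1\le z\le M$. The letter $(i,z)$ has probability $c/(Mi)$.
* There are $MK'$ *light* letters, each of probability $t_0=c/(MkK')$. Their total probability is $\xi=c/k$.

There are at most $K$ letters. Normalization gives $c=(1+o(1))/\ln K$. Also $kp_{\max}\le\xi=o(c)$.

*Step 2: the channel.* Let $J_0$ be supported on two consecutive positive integers, with $\mathbb E(1-1/J_0)=D/(1-\xi)$. Then $J_0\le m$ for a constant $m$, and
$$\mathbb E\ln J_0=\varphi(D/(1-\xi))\to\varphi(D).$$
The channel reveals light letters, and for these we put $J=1$. For a regular letter, it draws $J=J_0$ independently of $X$. It then outputs a set $S\times\{1,\dots,M\}$, with $|S|=J$, on which the posterior is flat.

Such a channel exists. Given that $X$ is regular, the law of its first coordinate has all atoms at most $1/m\le1/J$. Any such law is a mixture of flat distributions on $J$-sets, because these are the vertices of the polytope $\{q:0\le q_i\le1/J,\ \sum_i q_i=1\}$.

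Given such an output, any code recovers at most $M$ of the $JM$ equally likely letters. The encoder $f(i,z)=z$, extended arbitrarily to the light letters, attains this. Hence $D^*=D$. The posterior of $W=(Y,f(X))$ is flat on a set $S_W$ of $J$ letters.

*Step 3: the information of this code.* Fix $\Phi$. Since $\mathbb EL_i=1$, subtracting an affine function from $\Phi$ changes $I^\Phi$ by a constant and leaves $D_\Phi$ unchanged. Subtracting a supporting function at $(1,\dots,1)$, we may assume that $\Phi\ge0$ and $\Phi(1,\dots,1)=0$. With $\mathbf e_i$ the $i$th unit vector, put
$$Q_i(t)=t\,[\Phi(\mathbf e_i/t)-\Phi(0)],\qquad Q=\sum_{i=1}^kQ_i.$$
These functions are non-increasing, by convexity of $\Phi$.

Condition on $W$, and note that $k\,p(S_W)\le m\xi<1$. No replica lies in $S_W$ with probability at least $1-k\,p(S_W)$. For $x\in S_W$, the event that $X_i=x$ and no other replica lies in $S_W$ has probability at least $(1-m\xi)p_x$. Discarding all other events gives
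$$\begin{aligned}
I^\Phi(X;W)&\ge(1-m\xi)\,\mathbb E\Big[(1-k\,p(S_W))\Phi(0)+\sum_{x\in S_W}p_x\sum_i\Phi\Big(\frac{\mathbf e_i}{Jp_x}\Big)\Big]\\
&=(1-m\xi)\,[\Phi(0)+\mathbb E\,Q(Jp_X)].
\end{aligned}\tag{D.1}$$

*Step 4: a competing observation.* Put $d_0=c(\mathbb E\ln J_0+k^{-2})$. The sum of $1/i$ over the integers $i>k^2$ in an interval $(y,jy]$ is at most $\ln j+k^{-2}$. Therefore
$$\Pr\{p_X<t\le Jp_X\}\le d_0\qquad\text{for all }t>0. \tag{D.2}$$
Collect letters in increasing order of probability until their total mass $d$ first reaches $d_0+\xi$, and call this set $\mathcal E$. It contains all the light letters, and $d\le d_0+\xi+p_{\max}$. Let $W'$ reveal $X$ when $X\notin\mathcal E$, and output a single erasure symbol otherwise.

For this observation, put $s=L_1+\dots+L_k$. When $s>0$, the vector $(L_1,\dots,L_k)$ is a convex combination of the vectors $s\mathbf e_i$ with weights $L_i/s$. Hence
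$$\Phi(L_1,\dots,L_k)\le\Phi(0)+\sum_iL_iQ_i(1/s).$$
When $s=0$, the same holds with the sum read as zero. Multiplying by $L_i$ changes the law of $(X_i,W')$ to that of $(X,W')$, and $s$ is symmetric in the replicas. Taking expectations therefore gives
$$I^\Phi(X;W')\le\Phi(0)+\mathbb E\,Q(T),\qquad\frac1T=\frac{\pi'_X}{p_X}+\sum_{i=2}^k\frac{\pi'_{X_i}}{p_{X_i}}, \tag{D.3}$$
where $\pi'$ is the posterior of $W'$.

*Step 5: comparison.* We claim that
$$\Pr\{T<t\}\le\Pr\{Jp_X<t\}\qquad\text{for all }t>0. \tag{D.4}$$
If $X\in\mathcal E$, then $T\ge d/k\ge mp_{\max}$, because $d\ge c\varphi(D)$, $p_{\max}\le c/k^2$ and $k\to\infty$. If $X\notin\mathcal E$, then $T\ge p_X/k\ge t_0$. In that case $T=p_X$ unless a replica equals $X$, an event of probability at most $\xi$.

Thus the left side of (D.4) is zero for $t\le t_0$, and the right side is 1 for $t>mp_{\max}$. For the remaining $t$, put $F=\Pr\{p_X<t\}$. Since $\mathcal E$ consists of the least probable letters,
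$$\Pr\{T<t\}\le(F-d)_++\xi\le\max\{\xi,\,F-d_0\}.$$
The right side of (D.4) is at least $\xi$ because of the light letters, and at least $F-d_0$ by (D.2). This proves (D.4). Since $Q$ is non-increasing, it follows that $\mathbb EQ(T)\le\mathbb EQ(Jp_X)$.

Finally, obtain $W''$ by replacing $W'$ with a new blank symbol, independently, with probability $m\xi$. The blank contributes $\Phi(1,\dots,1)=0$, and the other posteriors are unchanged. By (D.1) and (D.3),
$$I^\Phi(X;W'')=(1-m\xi)I^\Phi(X;W')\le I^\Phi(X;W)\le C^\Phi.$$
The error of $W''$ is at most $d+m\xi=(1+o(1))\varphi(D)/\ln K$. The construction does not depend on $\Phi$, so (1) proves (b). ∎
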